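# Exact Minimum-Volume Simplex Estimation in Polynomial Time by the Barrier Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest simplex containing $N$ points of $\mathbb R^K$ is the basic estimator of linear unmixing. Computing it is NP-hard, and the local methods used in practice have no guarantee of global optimality. We prove that on uniform samples from a simplex it is computed *exactly*, in polynomial time, by the logarithmic barrier method started from *any* simplex containing the data in its interior. This holds with high probability for every target simplex, once $N$ exceeds a fixed power of $K+1$. The barrier objective is nonconvex, but at large barrier weight it has a single local minimizer. That minimizer continues without bifurcation to the global optimum. The maximum-likelihood estimator, with its error $O(K^2\log N/N)$, is therefore available in polynomial time. The uniqueness fails at smaller weights: finite projective planes produce superexponentially many local minimizers in which every facet is wrong.

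## 1 Introduction

Let $X_1,\dots,X_N$ be independent and uniform on an unknown simplex $\mathcal S_T\subset\mathbb R^K$. Each observation is a random mixture of the $K+1$ vertices, and *unmixing* is the task of recovering them. The classical estimator, due to Craig [2], is

$$
\widehat{\mathcal S}_{\rm MV}\in\arg\min\{\operatorname{Vol}(\mathcal S):\ \mathcal S\text{ is a simplex containing }X_1,\dots,X_N\}.\tag{1}
$$

It is the maximum-likelihood estimator. Najafi et al. [3] proved that its total-variation error is at most $\epsilon$, with probability at least $1-\zeta$, when

$$
N\ge C\epsilon^{-1}\big[K^2\log(K/\epsilon)+\log(1/\zeta)\big].\tag{2}
$$

Problem (1) is NP-hard [4], and the theory has developed by avoiding it. Anderson, Goyal and Rademacher [5] noted that worst-case hardness does not apply to random samples. They had no algorithm for (1) on such samples, and used third moments instead. Najafi et al. [3] and Li, Guo and Zeng [1] replace the constraints by penalties. Their objectives remain nonconvex, and their rates fall to $N^{-1/2}$ or slower. The guarantee in [1] for the trained estimator also depends on an uncontrolled optimization error and an unverified localization event.

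This leaves three questions. Can (1) be solved efficiently on the data for which it was designed? Can a local method do so without a good starting point? And, as asked in [1], can any polynomial-time estimator improve on $N^{-1/2}$? We answer all three affirmatively for $N$ polynomially large in $K$.

1. **A central path that leads to the global optimum.** At large weight, the barrier objective of (1) has one local minimizer. This minimizer lies on a curve of nondegenerate local minimizers that ends at the unique solution of (1) (Theorem 3.1).

2. **Exact computation from an arbitrary start.** Descent steps followed by Newton steps identify the $K$ observations on each facet of $\widehat{\mathcal S}_{\rm MV}$ in polynomial time (Theorem 3.2). The working memory does not depend on $N$. No condition is placed on the shape of $\mathcal S_T$, and no observation needs to lie near a vertex.

3. **Spurious minimizers at smaller weights.** For infinitely many $K$, the same objective has $\exp((1-o(1))K\log K)$ or more local minimizers at weights between orders $\log N$ and $\sqrt K$ (Theorem 3.5).

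**Related work.** MVSA [7] and SISAL [8] attack (1), or a penalized version, through the dual matrix that we also use. MVSA applies an interior-point method to convex subproblems, whereas we apply it to the nonconvex problem itself. Huang et al. [9] proved that a slightly modified SISAL converges to stationary points. Identifiability results such as [10] describe the global optimum but do not compute it. The sample-complexity bounds of [6] use an exponential-time estimator.

Our proofs draw on several earlier ideas. Barrier methods and their analysis in a local norm are classical [11, 12]. The use of the third moment to locate a simplex comes from [5], where one direction is optimized at a time. Expanding a nonconvex likelihood into moment problems is familiar from orbit recovery [14]. Lemma S2 is a quantitative analogue, for signed cubes, of Jin's theorem on fourth powers over the orthogonal group [13], and it also uses a rank-two test direction. Lemma S6 adapts the perturbation idea behind the isolation lemma [15] and smoothed analysis [16].

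**Organization.** Section 2 sets up the problem. Section 3 gives the algorithm and the results, and Section 4 concludes. The supplement contains the proofs.

## 2 Preliminaries

Write $n=K+1$ and assume $K\ge2$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. We set $J=\mathbf 1\mathbf 1^\top$ and $\Pi=I-J/n$.

**Assumption 2.1 (Uniform sampling).** The observations are i.i.d. uniform on a $K$-dimensional simplex $\mathcal S_T$, and $N\ge n^{C_0}$ for a sufficiently large absolute constant $C_0$.

**Definition 2.1 (Dual matrix).** Put $\widetilde X=(X,1)\in\mathbb R^n$. The dual matrix of a simplex with labeled vertices is the matrix $Q\in\mathbb R^{n\times n}$ for which $Q\widetilde X$ is the vector of barycentric coordinates of $X$.

The dual matrices are exactly the invertible $Q$ with $\mathbf 1^\top Q=(0,\dots,0,1)$. The volume of the simplex is $1/(K!\,|\det Q|)$. Relabeling the vertices permutes the rows of $Q$.

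We call $Q$ *feasible* if $Q\widetilde X_j\ge0$ for all $j$, and *interior* if these inequalities are strict. A *direction* is a matrix $D$ with $\mathbf 1^\top D=0$. All derivatives are taken along directions. Running times count exact real arithmetic operations, comparisons and square roots, as in [5].

## 3 The Barrier Estimator

### 3.1 Barrier objective

For a weight $\mu>0$ and an interior $Q$, define

$$
F_\mu(Q)=-\log|\det Q|-\frac\mu N\sum_{j=1}^N\sum_{i=1}^n\log(Q\widetilde X_j)_i .
$$

Its Hessian is

$$
\nabla^2F_\mu[D,D]=\operatorname{tr}\big[(DQ^{-1})^2\big]+H(D),\qquad
H(D)=\frac\mu N\sum_{i,j}\frac{(D\widetilde X_j)_i^2}{(Q\widetilde X_j)_i^2}.\tag{3}
$$

The trace term is indefinite. We measure directions in the local norm

$$
|D|^2=\|DQ^{-1}\|^2+H(D).
$$

An interior $Q$ is *$\mu$-centered* if every direction with $|D|=1$ satisfies

$$
|\nabla F_\mu[D]|\le N^{-2},\qquad \nabla^2F_\mu[D,D]\ge-N^{-2}.\tag{4}
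$$

### 3.2 Optimization

The algorithm starts from any interior matrix $Q_0$.

1. **Centering.** Set $\mu=N$. While some $D$ with $|D|=1$ violates (4), choose its sign so that $\nabla F_\mu[D]\le0$, and replace $Q$ by $Q+D/(4N^2)$.
2. **Path following.** While $\mu>N^{-2}$, multiply $\mu$ by $1-N^{-2}$ and take one Newton step for $F_\mu$.
3. **Rounding.** For each $i$, take the hyperplane through the $K$ observations with the smallest values of $(Q\widetilde X_j)_i$. Return the simplex bounded by these $n$ hyperplanes.

A direction violating (4), if one exists, is found by solving a linear system and diagonalizing a quadratic form by symmetric elimination.

A default start is a large regular simplex in whitened coordinates, with arbitrary orientation. Let $\xi(X)$ be $X$ standardized by the sample mean and covariance, and let $V:\mathbb R^K\to\mathbf 1^\perp$ be any isometry. Set

$$
nQ_0\widetilde X=\mathbf 1+V\xi(X)/(2\sqrt{KN}).\tag{5}
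$$

This matrix is interior because $\|\xi(X_j)\|^2\le KN$.

### 3.3 Theoretical guarantees

**Theorem 3.1 (Global structure of the central path).** *Under Assumption 2.1, the following hold with probability at least $1-N^{-1/25}$.*

*(i) For every $\mu\in[N^{1/1000},N]$, the function $F_\mu$ has exactly one local minimizer up to relabeling. Every other critical point has a direction of negative curvature.*

*(ii) These minimizers belong to a smooth curve $(Q_\mu)_{0<\mu\le N}$ of critical points, along which*

$$
\nabla^2F_\mu(Q_\mu)[D,D]\ge N^{-0.6}|D|^2\quad\text{for every direction }D.
$$

*(iii) Problem (1) has a unique solution, each of whose facets contains exactly $K$ observations. The simplex of $Q_\mu$ converges to this solution as $\mu\to0$.*

The proof treats three ranges of $\mu$. At large weight, the leading part of the objective whitens the data and leaves a rotation undetermined. The next term is a cubic function of that rotation with no spurious optima. At intermediate weight, the population path consists of dilates of $\mathcal S_T$, and we compute its Hessian exactly.

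At small weight the population approximation fails, because a few observations hold each facet in place. Here the problem is a small perturbation of $n$ separate linear programs. We show that their optima are sharp enough to dominate the nonconvexity.

**Theorem 3.2 (Exact computation).** *On the event of Theorem 3.1, the algorithm returns $\widehat{\mathcal S}_{\rm MV}$ from every interior start $Q_0$. Let $\Delta_0=F_N(Q_0)-\min F_N$. The algorithm takes at most $64N^6\Delta_0$ centering steps and $4N^2\log N$ Newton steps. Each step uses one pass over the data, $O(NK^3+K^6)$ operations and $O(K^4)$ words of working memory. For the start (5), $\Delta_0\le n^2$.*

The start may depend on the data in any way, and its quality enters only logarithmically. If its simplex is $\mathcal S_0$ and $a_{\min}=\min_{i,j}(Q_0\widetilde X_j)_i$, then

$$
\Delta_0\le\log\frac{\operatorname{Vol}(\mathcal S_0)}{\operatorname{Vol}(\widehat{\mathcal S}_{\rm MV})}+nN\log\frac1{a_{\min}} .
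$$

Combining Theorem 3.2 with (2), at $\zeta=1/N$, gives the statistical guarantee.

**Corollary 3.3 (Rate).** *Under Assumption 2.1, with probability at least $1-2N^{-1/25}$, the uniform law on the output is within total-variation distance $CK^2\log N/N$ of the uniform law on $\mathcal S_T$.*

For very large samples, the barrier method needs to see only a small part of the data.

**Proposition 3.4 (Subsampling).** *Let $N\ge n^{10C_0}$, and run the algorithm from (5) on the first $\lceil N^{1/10}\rceil$ observations. Then perform the following update twice. For each vertex $v_i$ of the current simplex, let $g_i$ be the centroid of the opposite facet, and solve*

$$
\min\{w(g_i):\ w\text{ affine},\ w(v_i)=1,\ w(X_j)\ge0\text{ for all }j\le N\}.\tag{6}
$$

*Take the zero sets of the $n$ solutions as the new facet hyperplanes. The final simplex is $\widehat{\mathcal S}_{\rm MV}$ with probability at least $1-2N^{-1/250}$. The cost is $O(N)$ operations plus $2n$ linear programs with $n$ variables and $N$ inequalities.*

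Our last result shows that Theorem 3.1(i) requires a weight at least of order $\sqrt K$.

**Theorem 3.5 (Spurious minimizers from projective planes).** *Let $q$ be a prime power, let $K=q^2+q$, and suppose Assumption 2.1 holds. Fix $\mu$ with*

$$
C_1\log N\le\mu\le q/5,
$$

*where $C_1$ is a sufficiently large absolute constant. With probability at least $1-1/N$, the function $F_\mu$ has at least $n!/(2q^9)$ nondegenerate local minimizers that are distinct as unlabeled simplices. For each of them, every barycentric coordinate has absolute correlation at most $q^{-1/2}$ with every true barycentric coordinate, under the sampling law.*

**Remark 3.1 (Scope).** The exponents are not optimized, and the value of $C_0$ given by the proof is very large. The results establish polynomial solvability and global convergence, not practical sample sizes. They concern noiseless uniform data and the algorithm above. They do not cover the Adam iterates of [1].

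## 4 Conclusion

For polynomially many uniform observations, the NP-hard minimum-volume estimator is computed exactly by a barrier method that needs no special initialization. It has no relaxation bias or optimization error. Two questions remain open: the smallest sample size at which the central path reaches the global optimum, and whether it does so for non-uniform abundances.

---

# Supplementary material

## S1 Proofs

### S1.1 Conventions and the sampling event

Let $Q_T$ be the dual matrix of $\mathcal S_T$. We use the coordinates $x_j=Q_T\widetilde X_j$ and $W=QQ_T^{-1}$. The $x_j$ are then uniform on the probability simplex in $\mathbb R^n$, we have $\mathbf 1^\top W=\mathbf 1^\top$, and the truth is $W=I$. This change shifts $F_\mu$ by a constant and preserves the local norm and the algorithm.

Put $f(W)=-\log|\det W|$. Write $\widehat{\mathbb E}$ and $\widehat{\mathbb P}$ for sample averages and frequencies. Inside these symbols $x_i$ denotes a coordinate of $x$; the $i$th coordinate of observation $j$ is $x_{ji}$. We fix

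$$
\omega=N^{1/1000},\qquad r_0=\omega^{-1/2},\qquad \kappa=N^{-0.8},\qquad \ell=N^{-0.99}.
$$

The notation $A\lesssim B$ means $A\le n^CB$, and $A=O_*(B)$ means $|A|\lesssim B$. Here $C$ is absolute and independent of $C_0$. We choose $C_0$ last, so these factors and $\log N$ are smaller than each fixed positive power of $N$ that occurs below.

A real log-concave variable $Y$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\mathbb P(Y\le0)\ge1/e$ [17, Lemmas 5.4 and 5.5]. Hence every log-concave $Y$ satisfies

$$
\mathbb P\big(Y\le\mathbb EY-\operatorname{sd}(Y)/10\big)\ge1/4.\tag{S1}
$$

The moments of the uniform law are

$$
\mathbb E(w^\top x)^m=\frac{m!\,h_m(w)}{n(n+1)\cdots(n+m-1)},\tag{S2}
$$

where $h_m$ is the complete symmetric polynomial [5]. We write $p_m(w)=\sum_lw_l^m$.

For a fixed $i$, let $x'=x_{-i}/(1-x_i)$. This vector is uniform on the probability simplex in $\mathbb R^K$ and independent of $x_i$. For $z\in\mathbb R^K$, the variable $z^\top x'$ has mean $\bar z=\mathbf 1^\top z/K$ and standard deviation $\sigma(z)=\|z-\bar z\mathbf 1\|/\sqrt{Kn}$.

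**Lemma S1 (Sampling event).** *With probability at least $1-1/N$, the following hold.*

*(a) Sample and population means differ by at most $N^{-0.4}$ for all monomials of degree at most three. The same holds for all functions $x_l/y_i$ and $x_lx_{l'}/y_i^2$, where $y_i=ax_i+(1-a)/n$ and $0\le a\le1-1/\omega$.*

*(b) Every open halfspace containing no observation has probability at most $N^{-1/3}$.*

*(c) For all $i$, all $u\in[\ell,1]$ and all $z\in\mathbb R^K$,*

$$
\widehat{\mathbb P}(x_i\le u)\le2Ku,\qquad
\widehat{\mathbb P}\big(x_i\le u,\ z^\top x'\le\bar z-\sigma(z)/10\big)\ge u/16 .
$$

*Proof.* The functions in (a) and their derivatives in $a$ are bounded by $2(n\omega)^3$. Hoeffding's inequality on a grid of mesh $1/N$ proves (a). Part (b) follows from the Vapnik–Chervonenkis (VC) inequality for halfspaces.

For (c), note that $u\le\mathbb P(x_i\le u)\le Ku$. Chernoff bounds on a geometric grid of ratio $1.1$ give $u/2\le\widehat{\mathbb P}(x_i\le u)\le2Ku$ for all $u\in[\ell,1]$.

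Now condition on the $i$th coordinates and sort the observations by them. For each $M\ge N\ell/2$, apply the VC inequality to the first $M$ vectors $x'$. Except with probability $8(M+1)^ne^{-M/2048}$, all halfspace frequencies are within $1/8$ of their probabilities. Since $M\ge N^{0.01}/2$, we can sum over $M$ and $i$. The claim follows from (S1). ∎

Until Section S1.9 we work on this event.

### S1.2 The sum of cubes on the orthogonal group

For an orthogonal matrix $U$, let $\Gamma(U)=\frac13\sum_{i,l}U_{il}^3$. For a skew-symmetric $\Omega$, let $\Gamma'(\Omega)$ and $\Gamma''(\Omega)$ be the first two derivatives of $s\mapsto\Gamma(e^{s\Omega}U)$ at $0$.

**Lemma S2 (No spurious rotations).** *Let $U$ be orthogonal with $U\mathbf 1=\mathbf 1$. Suppose that*

$$
|\Gamma'(\Omega)|\le\epsilon\|\Omega\|,\qquad\Gamma''(\Omega)\le\epsilon\|\Omega\|^2\tag{S3}
$$

*for every skew-symmetric $\Omega$ with $\Omega\mathbf 1=0$. Then $\|U-P\|\lesssim\epsilon^{1/4}$ for some permutation matrix $P$.*

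*Proof.* A superscript $(2)$ denotes the entrywise square. The matrix $U^{(2)}$ is doubly stochastic. Therefore $\Lambda=U^{(2)}U^\top$ has operator norm at most one, and $\Lambda\mathbf 1=\Lambda^\top\mathbf 1=\mathbf 1$. Differentiation gives

$$
\Gamma'(\Omega)=\langle\Lambda,\Omega\rangle,\qquad
\Gamma''(\Omega)=2\langle U,(\Omega U)^{(2)}\rangle+\langle\Lambda,\Omega^2\rangle .
$$

*Step 1: (S3) holds for every skew-symmetric $\Omega$.* Decompose $\Omega=\Omega_0+\Omega_1$ orthogonally, where $\Omega_0\mathbf 1=0$ and $\Omega_1=h\mathbf 1^\top-\mathbf 1h^\top$ with $h\perp\mathbf 1$. Then $\Gamma'(\Omega_1)=0$, and $(\Omega_1U)_{il}=h_i-(U^\top h)_l$.

The cross terms in $\Gamma''$ vanish. For the first summand, this is because $\Omega_0$ and $U^\top\Omega_0U$ have zero diagonals. For the second, it is because $\Lambda$ and $\Lambda^\top$ fix $\mathbf 1$. Also $\sum_{i,l}U_{il}(h_i-(U^\top h)_l)^2=0$. Hence

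$$
\Gamma''(\Omega)=\Gamma''(\Omega_0)-n\big(h^\top\Lambda h+\|h\|^2\big)\le\Gamma''(\Omega_0).
$$

*Step 2: a test direction.* Suppose $m=U_{ij}<1$ is maximal in both its row $r=U^\top e_i$ and its column $c=Ue_j$. Then $m\ge1/n$. Put $s^2=1-m^2$ and take $\Omega=e_ic^\top-ce_i^\top$, so that $\|\Omega\|^2\le2$. We have

$$
\Omega U=e_ie_j^\top-cr^\top,\qquad
\Omega^2U=me_ie_j^\top-e_ir^\top-ce_j^\top+m\,cr^\top .
$$

Set $u_r=mr-r^{(2)}$ and $u_c=mc-c^{(2)}$. Since $(u_r)_j=(u_c)_i=0$, we have $c^{(2)\top}Ur^{(2)}=m^3+u_c^\top Uu_r$. Substitution yields

$$
\Gamma'=m^2-c^\top U^{(2)}r,\qquad
\Gamma''+m\Gamma'=r^\top u_r+c^\top u_c+2u_c^\top Uu_r.\tag{S4}
$$

Let $Y$ take the value $r_l$ with probability $r_l^2/s^2$, for $l\ne j$. Write $t$ for its mean and $v$ for its variance, and put $d=m-t\ge0$. Define the same quantities for the column, using subscripts $r,c$ to distinguish them.

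With $r'=r-me_j$, we have $u_r=d_rr'+u_r^\perp$, where $u_r^\perp\perp e_j,r$ and $\|u_r^\perp\|^2=s^2v_r$. The column decomposes in the same way, with $c'=c-me_i$. Moreover $Ur'=s^2e_i-mc'$ and $Uu_r^\perp\perp e_i,c$. It follows that

$$
u_c^\top Uu_r\ge-ms^2d_rd_c-s^2\sqrt{v_rv_c}.
$$

Since $r^\top u_r=s^2d_r$, (S4) and the arithmetic–geometric mean inequality give

$$
\Gamma''+m\Gamma'\ge s^2(g_r+g_c),\qquad g:=d-md^2-v .
$$

Next, keep only row $i$ and column $j$ in a sum of nonnegative terms:

$$
\Gamma'=-s^2+\tfrac12\sum_{k,l}U_{kl}^2(c_k-r_l)^2\ge-s^2+\tfrac12\big(\|u_r\|^2+\|u_c\|^2\big).
$$

Here $\|u_r\|^2=s^2(d_r^2+v_r)$, and likewise for the column. With $\lambda=\max\{0,(2m^2-1)/m\}\le1$, we conclude that

$$
5\epsilon\ge\Gamma''+(m+\lambda)\Gamma'\ge s^2(g_r^*+g_c^*),\qquad
g^*:=g+\tfrac\lambda2(d^2+v-1).\tag{S5}
$$

*Step 3: $g^*\gtrsim1-m$.* We treat the row; the column is identical. Set

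$$
\pi=s^2-t^2-v=s^{-2}\sum_{l\ne l'}r_l^2r_{l'}^2,
$$

where the indices differ from $j$. Write $v=\frac12\mathbb E(Y-Y')^2$ for an independent copy $Y'$. Since $(r_l-r_{l'})^2\le2s^2$, we get $v\le\pi$, or equivalently $v\le(s^2-t^2)/2$.

The row sums to one, so $\sum_{l\ne l'}r_lr_{l'}=-2m(1-m)$. Cauchy–Schwarz gives $\pi\gtrsim1-m$. Expanding $g$ gives

$$
g=(2m^2-1)t+m(s^2-t^2)-v\ \ge\ (2m^2-1)t+(m-\tfrac12)(s^2-t^2).\tag{S6}
$$

Suppose first that $m^2\ge1/2$. The equality in (S6) and $v\le\pi$ give $g\ge(2m^2-1)t+(2m-1)\pi$. Also $d^2+v-1=-2mt-\pi$. Therefore

$$
g^*\ge\Big(m+\frac1{2m}-1\Big)\pi\ge(\sqrt2-1)\pi .
$$

Now suppose $m^2<1/2$, so that $g^*=g$. By Cauchy–Schwarz,

$$
(1-m)^2=\Big(\sum_lr_l(m-r_l)\Big)^2\le\sum_l(m-r_l)\cdot s^2d\le nd,
$$

so $d\gtrsim1$. Let $-\nu$ be the smallest entry of the row. Since $0\le m-Y\le m+\nu$, we have $d^2+v\le(m+\nu)d$. Thus

$$
g\ge d\,[\,1-m-\nu+(1-m)d\,].\tag{S7}
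$$

The entry $-\nu$ alone gives $d\ge(m+\nu)\nu^2/s^2$. There are three cases.

- If $\nu\le1-m$, then $g\ge(1-m)d^2\gtrsim1$.

- If $\nu>1-m$ and $m\le2/3$, then $1+m$ times the bracket in (S7) is at least
$$
1-m^2-\nu(1-\nu^2)-m\nu(1-\nu)\ge\tfrac59-\tfrac2{3\sqrt3}-\tfrac16>0.003 .
$$

- If $\nu>1-m$ and $m>2/3$, then $d\ge d_0:=(1-m)/(1+m)$. For $t\le0$, (S6) gives $g\ge\pi/6$. For $t>0$, the right side of (S6) decreases in $t$, and $t\le m-d_0$. Hence
$$
g\ge m^2+(1-m)d_0-\tfrac12-(m-\tfrac12)d_0^2\ge\tfrac{23}{45}-\tfrac12-\tfrac{0.21}{25}>0.002 .
$$
Here we used that $d_0\le1/5$ and that $m^2+(1-m)d_0$ increases on $[2/3,1]$.

*Step 4: conclusion.* By (S5), every entry that is maximal in its row and column is at least $1-\eta$, where $\eta=O_*(\sqrt\epsilon)$. We may assume $2\eta<n^{-2}$, since otherwise the lemma is trivial. Call an entry *large* if it is at least $1-\eta$. The other entries in its row and column then have modulus below $1/n$.

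Suppose some rows have no large entry, and take the greatest entry in those rows. It is at least $1/n$, so its column has no large entry. It is therefore maximal in its column as well as its row, and hence is large. This contradiction shows that the large entries form a permutation $P$. Then $\|U-P\|^2\le2n\eta$. ∎

### S1.3 Large weights

**Lemma S3.** *Let $\omega\le\mu\le N$. Up to relabeling, $F_\mu$ has exactly one $\mu$-centered critical point $W_\mu$. It is the global minimizer, and*

$$
\nabla^2F_\mu(W_\mu)[D,D]\gtrsim\mu^{-1/2}\|DW_\mu^{-1}\|^2 .
$$

*After relabeling, every $\mu$-centered $W$ satisfies $|W-W_\mu|\le1/N$ in the local norm at $W_\mu$.*

*Proof.* Let $\xi=\widehat\Sigma^{-1/2}(x-\widehat{\mathbb E}x)$, where $\widehat\Sigma$ is the sample covariance on $\mathbf 1^\perp$. The population covariance is $\Pi/(n(n+1))$. By Lemma S1(a) and (S2), we have $\|\xi\|\lesssim1$, and for $w\perp\mathbf 1$,

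$$
\widehat{\mathbb E}(w^\top\xi)^3=\chi\,p_3(w)+\text{a cubic form with coefficients }O_*(N^{-0.4}).\tag{S8}
$$

Here $\chi=2\sqrt{n(n+1)}/(n+2)\in[1,2]$.

Put $\theta=\mu^{-1/2}$ and introduce affine coordinates $(b,A)$ by

$$
nWx=\mathbf 1+\theta y,\qquad y=b+A\xi,\qquad b\perp\mathbf 1,\quad A=\Pi A\Pi .
$$

Then $\det W$ is proportional to the determinant of $A$ on $\mathbf 1^\perp$, which we denote by $\det A$.

*Centered points are bounded.* Take $D=\Pi W$. Since $\sum_iy_i=0$,

$$
\nabla F_\mu[D]=G-K,\qquad G:=\widehat{\mathbb E}\sum_i\frac{y_i^2}{1+\theta y_i}.\tag{S9}
$$

With $g_i=y_i^2/(1+\theta y_i)$, we have $|y_i|/(1+\theta y_i)\le\sqrt{g_i}+\theta g_i$. Hence $|D|\le\sqrt K+\sqrt G+\sqrt N\,G$. At a centered point, (4) now forces $G\le2K$. As $1+\theta y_i\le n$, we obtain

$$
\|b\|^2+\|A\|^2=\widehat{\mathbb E}\|y\|^2\le2Kn .
$$

On this bounded set $|\theta y_i|\le1/2$. Expanding the logarithm gives

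$$
F_\mu=\text{const}+\Phi_0+\theta\Phi_1+\theta^2R,\tag{S10}
$$

where

$$
\Phi_0=-\log|\det A|+\tfrac12\|A\|^2+\tfrac12\|b\|^2,\qquad
\Phi_1=-\tfrac13\widehat{\mathbb E}\sum_iy_i^3 .
$$

The functions $\Phi_1$ and $R$, and their first two derivatives, are $O_*(1)$.

*Centered points are nearly orthogonal.* For $M=\Pi M\Pi$ and $v\perp\mathbf 1$, consider

$$
D=(M+\theta v\mathbf 1^\top/n)W.\tag{S11}
$$

This direction moves $(b,A)$ with velocity $(Mb+v,MA)$, and $|D|\lesssim\|M\|+\|v\|$. The derivative of $\Phi_0$ along it is

$$
\langle M,AA^\top+bb^\top-\Pi\rangle+v^\top b .
$$

By (4) and (S10), $b=O_*(\theta)$ and $AA^\top=\Pi+O_*(\theta)$. Thus $A=U-J/n+O_*(\theta)$ for an orthogonal $U$ fixing $\mathbf 1$.

*Centered points are near permutations.* Let $\Omega$ be skew-symmetric with $\Omega\mathbf 1=0$ and $\|\Omega\|=1$. Consider the curve $e^{s\Omega}W$. By (4), the first derivative of $F_\mu$ along it is $O_*(N^{-2})$, and the second derivative is

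$$
\nabla^2F_\mu[\Omega W,\Omega W]+\nabla F_\mu[\Omega^2W]\ge-O_*(N^{-2}).
$$

The function $\Phi_0$ is constant along the curve. So is the difference between $\sum(U_{il}-1/n)^3$ and $\sum U_{il}^3$. By (S8), the first two derivatives of $\Phi_1$ are those of $-\chi\Gamma(e^{s\Omega}U)$, up to $O_*(\theta+N^{-0.4})$.

Therefore (S3) holds with $\epsilon=O_*(\omega^{-1/2})$. Lemma S2 gives $\|U-I\|\lesssim\omega^{-1/8}$ after relabeling.

*Uniqueness.* Use polar coordinates $A=e^\Omega(\Pi+S)$, with $S$ symmetric and $\Omega$ skew-symmetric on $\mathbf 1^\perp$. Every centered point lies, after relabeling, in the ball $\|(b,S,\Omega)\|<\omega^{-1/10}$.

On this ball $\Phi_0$ is independent of $\Omega$ and is $1$-strongly convex in $(b,S)$. At $U=I$ we have $\Gamma''(\Omega)=-\|\Omega\|^2$. For a tangent vector $(\zeta,\dot\Omega)$ with $\zeta=(\dot b,\dot S)$, the Hessian of (S10) is therefore at least

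$$
\|\zeta\|^2+\tfrac34\theta\|\dot\Omega\|^2-O_*(\theta)\big(\|\zeta\|^2+\|\zeta\|\|\dot\Omega\|\big)
\ \ge\ \tfrac\theta2\big(\|\zeta\|^2+\|\dot\Omega\|^2\big).
$$

So the ball contains at most one critical point.

A global minimizer exists, because the feasible set is bounded and $F_\mu\to\infty$ as a constraint becomes tight or $W$ becomes singular. This minimizer is centered, so after relabeling it is that critical point.

On the ball, every direction has the form (S11), with $\|M\|+\|v\|$ comparable to its polar norm up to factors $O_*(1)$. The Hessian at a critical point does not depend on the coordinates, which gives the stated lower bound. Finally, strong convexity places any centered point within $O_*(N^{-2}/\theta)=O_*(N^{-3/2})$ of the minimizer. ∎

### S1.4 Intermediate weights

The next calculation is used for both Theorem 3.1 and Theorem 3.5. Let $B$ be an $n\times n$ zero–one matrix whose rows and columns all sum to $k$, and suppose that

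$$
BB^\top=qI+(k-q)J,\qquad q\ge1 .
$$

Put $k'=n-k$; then $kk'=Kq$. For $a>0$ and a smooth function $\varphi$, define

$$
W^a=aB+\frac{1-ak}nJ,\qquad
\overline F(W)=f(W)+\mu\,\mathbb E\sum_i\varphi\big(n(Wx)_i\big).
$$

Let $\psi(S)=\varphi''(1+a(nS-k))$, and write $\mathbb E_{s,t}$ for expectation over $S\sim\operatorname{Beta}(s,t)$. Set

$$
\alpha=\mathbb E_{k+2,k'}\psi,\qquad\gamma=\mathbb E_{k+1,k'+1}\psi,\qquad\beta=\mathbb E_{k,k'+2}\psi,\qquad\mu'=\frac{\mu n}{n+1}.
$$

We compare these means using the integration-by-parts identity

$$
\mathbb E_{s+1,t}h-\mathbb E_{s,t+1}h=\frac{\mathbb E_{s+1,t+1}h'}{s+t+1}.\tag{S12}
$$

**Lemma S4 (Exact Hessian).** *The matrix $W^a$ is critical for $\overline F$ if and only if $\mu'a^2q\gamma=1$. In that case*

$$
\frac{\nabla^2\overline F[D,D]}{\mu'}=\frac\gamma q\operatorname{tr}\big[(B^\top D)^2\big]+\alpha\|D_1\|^2+\beta\|D_0\|^2+\sum_i\big(\alpha u_i^2+2\gamma u_iv_i+\beta v_i^2\big).\tag{S13}
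$$

*Here $D_1$ and $D_0$ are the parts of $D$ on and off the support of $B$, and $u=D_1\mathbf 1$, $v=D_0\mathbf 1$.*

*Proof.* The matrix $(W^a)^{-\top}$ is a linear combination of $B$ and $J$. By exchangeability, so is the gradient of the second term of $\overline F$. Since $J$ is orthogonal to all directions, $W^a$ is critical exactly when the derivative in $a$ vanishes.

The variable $S=(Bx)_i$ has law $\operatorname{Beta}(k,k')$ and satisfies $\mathbb E[(nS-k)h(S)]=\mathbb E[S(1-S)h'(S)]$. The derivative in $a$ is therefore

$$
-K/a+\mu n^2a\,\mathbb E[S(1-S)\psi]=-K/a+\mu'aKq\gamma .
$$

For the Hessian, $\mathbf 1^\top D=0$ implies $(W^a)^{-1}D=B^\top D/(aq)$. Together with the critical equation, this gives the trace term.

Weighting the uniform law by $x_lx_{l'}$ adds $e_l+e_{l'}$ to its Dirichlet parameter. Hence $\mathbb E[x_lx_{l'}\psi(S)]$ equals $(1+\delta_{ll'})/(n(n+1))$ times $\alpha$, $\gamma$ or $\beta$, according as $B_{il}+B_{il'}$ is $2$, $1$ or $0$. Summing gives the remaining terms. ∎

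**Lemma S5.** *Take $B=I$, $\varphi=-\log$ and $a\in[1/\omega,1-1/\omega]$. The critical equation defines a smooth function $\mu(a)$ with negative derivative, and $\omega<\mu(1/\omega)\le\omega^3$. The function $F_{\mu(a)}$ has a critical point $W$ within $N^{-1/4}$ of $W^a$. It depends smoothly on $a$ and satisfies*

$$
\nabla^2F_{\mu(a)}(W)[D,D]\ge\omega^{-7}\|DW^{-1}\|^2 .
$$

*Proof.* Here $k=q=1$, and $\overline F$ equals $\mathbb EF_\mu$ up to a constant. The critical equation reads

$$
1/\mu'=\mathbb E_{2,n}(a^{-1}-1+nS)^{-2}.
$$

This gives the monotonicity and the bounds $(a^{-1}-1)^2\le\mu'\le(a^{-1}+K)^2$. In particular $\omega^{-2}\le\mu'\le\mu\le\omega^3$.

By (S12),

$$
\beta-\gamma=\frac{2an}{n+2}\,\mathbb E_{2,n+1}(1-a+anS)^{-3}\ge a/n^3 .
$$

In (S13) we have $u_i=D_{ii}$, so $\operatorname{tr}(D^2)\ge\|u\|^2-\|D_0\|^2$. Also $\gamma u_i^2+2\gamma u_iv_i+\beta v_i^2\ge0$. The zero column sums give $\|D\|^2\le n\|D_0\|^2$. Therefore

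$$
\nabla^2\overline F[D,D]\ge\mu'(\beta-\gamma)\|D_0\|^2\ge2\omega^{-4}\|D\|^2 .
$$

By Lemma S1(a), the gradient and Hessian of $F_{\mu(a)}$ at $W^a$ are within $N^{-1/3}$ of those of $\overline F$. On the ball $\|W-W^a\|\le\omega^{-20}$, the entries of $W$ exceed $\omega^{-2}$ and $\|W^{-1}\|_{\rm op}\le2\omega$. So the third derivative of $F_{\mu(a)}$ has norm at most $\omega^{10}$ there.

It follows that $F_{\mu(a)}$ is $\omega^{-4}$-strongly convex on the ball. It has a unique critical point in the ball, within $\omega^4N^{-1/3}$ of the center. The implicit function theorem gives smoothness. ∎

### S1.5 The minimum-volume simplex

For each $i$, define the polyhedron

$$
\mathcal Z_i=\{z\in\mathbb R^K:\ x_{ji}+z^\top x_{j,-i}\ge0\text{ for all }j\},
$$

which contains $0$. Lemma S1(c), with $u=\ell$, shows that $\bar z-\sigma(z)/10\ge-2\ell$ on $\mathcal Z_i$. Consequently

$$
\|z\|\lesssim\bar z+3\ell\qquad(z\in\mathcal Z_i).\tag{S14}
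$$

**Lemma S6 (Sharp facet programs).** *Outside a further event of probability $O_*(N^{-0.05})$, the following holds for every $i$. The function $\mathbf 1^\top z$ has a unique minimizer $z_i^*$ on $\mathcal Z_i$, and $\|z_i^*\|\lesssim\ell$. Exactly $K$ constraints are active there, they are linearly independent, and every other constraint has slack greater than $N^{-1.05}$. Moreover,*

$$
\mathbf 1^\top(z-z_i^*)\ge\tfrac\kappa2\|z-z_i^*\|_\infty\qquad(z\in\mathcal Z_i).\tag{S15}
$$

*Proof.* Fix $i$ and write $z^*=z_i^*$. Existence and the norm bound follow from (S14).

Almost surely, any $K$ of the vectors $\mathbf 1,x_{1,-i},\dots,x_{N,-i}$ are linearly independent, and so are any $n$ of the $x_j$. The first fact forces at least $K$ positive Lagrange multipliers. The second allows at most $K$ active constraints. This proves uniqueness and the statement about active constraints.

*Inactive constraints.* If constraint $j$ is inactive, then $z^*$ is also the unique solution of the program without it. That solution is independent of $x_j$. For a fixed $z$ with $\|z\|_\infty\le1/2$ and a fixed $x'$, the slack $x_i+(1-x_i)z^\top x'$ has slope at least $1/2$ in $x_i$. The density of $x_i$ is at most $K$. So the slack falls in $[0,N^{-1.05}]$ with probability at most $2KN^{-1.05}$. Summing over $j$ proves the slack bound.

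*Perturbing the objective.* Realize each observation as $x_j=s_j/\mathbf 1^\top s_j$, where all entries of $s=(s_j)$ are independent standard exponentials. The constraints are homogeneous, so $s_j$ may replace $x_j$ in them. Define

$$
\phi_s(c)=\inf_{z\in\mathcal Z_i}c^\top z,\qquad
T_s(c)=\sum_l\big[2\phi_s(c)-\phi_s(c+\kappa c_le_l)-\phi_s(c-\kappa c_le_l)\big],
$$

with $T_s(c)=\infty$ if any value is infinite. The function $\phi_s$ is concave, so every summand is nonnegative.

Put $\delta=N^{-0.6}$ and let $\|c-\mathbf 1\|_\infty\le2\delta$. By (S14), every $z\in\mathcal Z_i$ with $c^\top z\le0$ has norm $O_*(\ell)$. So on the sampling event, $\phi_s$ is finite and $O_*(\ell)$-Lipschitz on this cube.

For any $L$-Lipschitz function $g$, telescoping gives

$$
\int_1^{1+\delta}[2g(t)-g(t+h)-g(t-h)]\,dt\le2Lh^2 .
$$

For concave $g$, the integrand increases with $h$. Take $h=2\kappa$, and let $c$ be uniform on $[1,1+\delta]^K$, independently of $s$. On the sampling event, $\mathbb E_cT_s(c)\lesssim\ell\kappa^2/\delta$. By Markov's inequality,

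$$
\mathbb P\big(T_s(c)>\kappa N^{-1.1}\big)\lesssim N^{-0.09}.
$$

*Removing the perturbation.* Let $s/c$ be the sample obtained by dividing each coordinate $l\ne i$ by $c_l$. The substitution $z_l\mapsto c_lz_l$ shows that $T_s(c)=T_{s/c}(\mathbf 1)$.

For fixed $c$, the Kullback–Leibler divergence of the law of $s$ from that of $s/c$ is $N\sum_l(c_l-1-\log c_l)\le NK\delta^2/2$. By Pinsker's inequality, the two laws are within $O_*(N^{-0.1})$ in total variation. Thus

$$
T:=T_s(\mathbf 1)\le\kappa N^{-1.1}
$$

except with probability $O_*(N^{-0.09})$.

*Sharpness.* For $z\in\mathcal Z_i$ and either sign,

$$
(\mathbf 1\mp\kappa e_l)^\top z\ge\phi_s(\mathbf 1\mp\kappa e_l)\ge2\phi_s(\mathbf 1)-\phi_s(\mathbf 1\pm\kappa e_l)-T\ge(\mathbf 1\mp\kappa e_l)^\top z^*-T .
$$

Therefore $\mathbf 1^\top(z-z^*)\ge\kappa(\|z-z^*\|_\infty-N^{-1.1})$. This proves (S15) when $\|z-z^*\|_\infty\ge N^{-1.05}$.

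For a closer $z\ne z^*$, extend the ray from $z^*$ through $z$ to that distance. The active constraints remain satisfied along the ray, and the inactive ones remain satisfied by the slack bound. Both sides of (S15) are linear along the ray, so it holds at $z$. A union bound over $i$ completes the proof. ∎

We add the event of Lemma S6 to the sampling event. Their intersection has probability at least $1-N^{-1/25}$.

For $\|W-I\|\le r_0$, put $z_i=(W_{il}/W_{ii})_{l\ne i}$, and let $Z$ be the matrix with these rows and zero diagonal. The inverse map is

$$
W=\operatorname{diag}\big((I+Z)^{-\top}\mathbf 1\big)(I+Z).
$$

Both maps have first and second derivatives $O_*(1)$. The matrix $W$ is feasible exactly when $z_i\in\mathcal Z_i$ for every $i$. Expanding the determinant gives

$$
\partial f/\partial Z_{il}=1+O_*(\|Z\|)\qquad(l\ne i).\tag{S16}
$$

Let $W^*$ correspond to $(z_1^*,\dots,z_n^*)$. It is feasible, and $\|W^*-I\|\lesssim\ell$.

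**Lemma S7.** *Let $W$ be feasible.*

*(a) If $\|W-I\|\le r_0$, then*

$$
\|W-I\|\lesssim\max\{f(W),\ell\},\qquad \|W-I\|\lesssim\max\{\nabla f(W)[W-I],\ell\}.
$$

*(b) If $\|W-I\|\le N^{-0.9}$, then $f(W)-f(W^*)\gtrsim\kappa\|W-W^*\|$.*

*(c) Up to relabeling, $W^*$ is the unique solution of (1).*

*Proof.* Both $f(W)$ and $\nabla f(W)[W-I]$ equal $K\sum_i\bar z_i+O_*(\|W-I\|^2)$. Summing (S14) over $i$ and absorbing the quadratic term proves (a). Part (b) follows from (S15) and (S16), since $N^{-0.9}\ll\kappa$.

For (c), let $W$ be any feasible matrix with $f(W)\le f(I)=0$. By Lemma S1(b), each row $w$ satisfies $\mathbb P(w^\top x<0)\le N^{-1/3}$. By (S1), $\operatorname{sd}(w^\top x)\le10\,\mathbb Ew^\top x$. These means sum to one over the rows, so $\|W\|\lesssim1$.

The simplex of $W$ is no larger than the true simplex and misses at most a fraction $nN^{-1/3}$ of it. Their uniform laws are therefore within $nN^{-1/3}$ in total variation. Under the first law, $w^\top x$ lies in $[0,1]$ and is distributed as a true barycentric coordinate.

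Comparing moments through (S2) gives $h_m(w)=1+O_*(N^{-1/3})$ for $m=1,2,3$. Newton's identities give the same estimate for $p_2(w)$ and $p_3(w)$. Since $\max_lw_l\ge p_3(w)/p_2(w)$, each row is within $O_*(N^{-1/6})$ of a standard basis vector. The column sums force these basis vectors to be distinct.

After relabeling, (a) gives $\|W-I\|\lesssim\ell$. Part (b) then gives $f(W)\ge f(W^*)$, with equality only at $W^*$. ∎

### S1.6 Small weights and proof of Theorem 3.1

**Lemma S8.** *Let $\mu>0$, and let $W$ be a critical point of $F_\mu$ with $\|W-I\|\le r_0$. Then*

$$
\nabla^2F_\mu(W)[D,D]\ge\|DW^{-1}\|^2\quad\text{for every direction }D.
$$

*If $\mu<\sqrt{r_0}$, then also $\|W-W^*\|\le\mu$.*

*Proof.* We have $\|DW^{-1}\|^2\le2\|D\|^2$. By (3), the first claim follows once we show that $H(D)\ge4$ whenever $\|D\|=1$. Put $u=\max\{\|W-I\|,\ell\}$.

The columns of $D$ sum to zero, so some row $i$ has an off-diagonal part $d$ of norm at least $1/n$. Change the sign of $D$ if necessary, so that $\bar d\le0$. By Lemma S1(c), at least a fraction $u/16$ of the observations satisfy $x_i\le u$ and $|d^\top x'|\ge|\bar d|+\sigma(d)/10\gtrsim1$. For these observations, $|(Dx)_i|\gtrsim1$ and $(Wx)_i\le2u$. Hence

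$$
H(D)\gtrsim\mu/u.\tag{S17}
$$

This settles the case $\mu\ge\sqrt{r_0}$. Assume from now on that $\mu<\sqrt{r_0}$.

*Localization.* Suppose $W'$ is feasible, and both $W$ and $W'$ are within $\rho\ge\ell$ of $I$. By stationarity,

$$
\nabla f(W)[W-W']=\mu\,\widehat{\mathbb E}\sum_i\frac{((W-W')x)_i}{(Wx)_i}
\le\mu\,\widehat{\mathbb E}\sum_i\min\Big\{1,\frac{4\rho}{x_i}\Big\}\lesssim\mu\rho\log N.\tag{S18}
$$

The last step integrates the upper bound in Lemma S1(c).

Take $W'=I$. Lemma S7(a) gives $u\lesssim\max\{\mu u\log N,\ell\}$, so $u\lesssim\ell$.

Next take $W'=W^*$. By Taylor's formula,

$$
f(W)-f(W^*)\le\nabla f(W)[W-W^*]+O(\|W-W^*\|^2).
$$

By Lemma S7(b), the quadratic term is $O_*(\ell/\kappa)$ times the left side, and can be absorbed. Thus

$$
\kappa\|W-W^*\|\lesssim f(W)-f(W^*)\lesssim\mu\ell\log N.\tag{S19}
$$

This proves $\|W-W^*\|\le\mu$. Since $u\lesssim\ell$, (S17) also gives $H(D)\ge4$ when $\mu\ge N^{-0.9}$.

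*The smallest weights.* Suppose $\mu<N^{-0.9}$ and $H(D)<4$. Put $\tau=\frac12\sqrt{\mu/N}$. By the definition of $H$, both matrices $W\pm\tau D$ are feasible. They lie within $N^{-0.9}$ of $I$, and their distances to $W^*$ sum to at least $2\tau$. Lemma S7(b) and (S19) give

$$
\kappa\tau\lesssim f(W+\tau D)+f(W-\tau D)-2f(W^*)\lesssim\mu\ell\log N+\tau^2 .
$$

Dividing by $\tau$ yields $N^{-0.8}\lesssim N^{-0.94}\log N$, a contradiction. ∎

**Proof of Theorem 3.1.** Part (i) follows from Lemma S3. By the implicit function theorem, its minimizers form a smooth curve for $\omega\le\mu\le N$.

The points of Lemma S5 are local minimizers. They therefore agree with this curve, after relabeling, where the two ranges of $\mu$ overlap. This extends the curve down to $\mu_-=\mu(1-1/\omega)$, where $\|W_{\mu_-}-I\|\lesssim1/\omega$.

By Lemma S8, the curve can be continued below $\mu_-$ while it stays within $r_0$ of $I$ and away from the boundary of the feasible set. Differentiating the critical equation in $\mu$ gives

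$$
\frac d{d\mu}f(W_\mu)=\mu\,\nabla^2F_\mu[\dot W_\mu,\dot W_\mu]\ge0 .
$$

So $f(W_\mu)\le f(W_{\mu_-})\lesssim1/\omega$ during the continuation. Lemma S7(a) then keeps $\|W_\mu-I\|$ below $r_0/2$.

Identity (S9) holds for every $\mu>0$ and gives $G=K$ at a critical point. This bounds all coordinates $(W_\mu x_j)_i$ away from zero whenever $\mu$ is bounded away from zero. Hence the curve extends to all $\mu>0$. By Lemma S8 it converges to $W^*$, and Lemmas S6 and S7 complete (iii).

Finally, put $\eta=N^{-0.6}$. Lemmas S3, S5 and S8 give $\nabla^2F_\mu[D,D]\ge3\eta\|DW_\mu^{-1}\|^2$ along the whole curve. By (3),

$$
|D|^2\le\nabla^2F_\mu[D,D]+2\|DW_\mu^{-1}\|^2\le\eta^{-1}\nabla^2F_\mu[D,D].
$$

This proves (ii). ∎

### S1.7 Proof of Theorem 3.2

*Centering.* At $\mu=N$, a direction with $|D|=1$ satisfies

$$
F_N(W+sD)-F_N(W)=-\sum_\lambda\log|1+s\lambda|,\qquad\sum_\lambda|\lambda|^2\le1 .
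$$

Here $\lambda$ ranges over the eigenvalues of $DW^{-1}$ and the ratios $(Dx_j)_i/(Wx_j)_i$. For $0\le s\le1/2$, the new point is interior, and the remainder after the quadratic Taylor term is at most $s^3$.

With $s=N^{-2}/4$, a violation of either condition in (4) therefore gives a decrease of at least $N^{-6}/64$. This bounds the number of centering steps. By Lemma S3, the stage ends within local distance $1/N$ of a relabeling of $W_N$.

For the start (5), we have $b=0$ and $A$ equal to $1/(2\sqrt K)$ times an isometry. Then (S10) gives $\Delta_0\le K\log(2\sqrt K)+1\le n^2$.

*Path following.* Rescale the objective and the norm:

$$
\Psi_\mu=(N/\mu)F_\mu,\qquad [D]=\sqrt{N/\mu}\,|D| .
$$

Suppose $[W'-W]=r\le1/10$ at $W$. Then every $(Wx_j)_i$ changes by a relative amount at most $r$. Since $\mu\le N$, also $\|W'W^{-1}-I\|\le r$. So $W'$ is interior, and the norms at $W$ and $W'$ agree up to a factor $1+Cr$. By (3), the two Hessians of $\Psi_\mu$ differ by at most $Cr[\,\cdot\,]^2$.

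On the curve, $\nabla^2\Psi_\mu\ge\eta[\,\cdot\,]^2$ with $\eta=N^{-0.6}$. A Newton step from distance $r\ll\eta$ therefore ends within distance $Cr^2/\eta$ of $W_\mu$.

The velocity $V=dW_\mu/d\log\mu$ satisfies

$$
\nabla^2\Psi_\mu[V,D]=\sum_{i,j}\frac{(Dx_j)_i}{(W_\mu x_j)_i}\le\sqrt{nN}\,[D].
$$

Taking $D=V$ gives $[V]\le\sqrt{nN}/\eta$. One decrease of $\mu$ thus moves the curve by at most $C\sqrt n\,N^{-0.9}$.

An iterate within $N^{-0.9}$ of the old point is therefore within $N^{-0.85}$ of the new one. The Newton step reduces this distance to $CN^{-1.1}\le N^{-0.9}$. By induction the iterates follow the curve, and $\mu\le N^{-2}$ is reached within $4N^2\log N$ steps.

*Rounding.* At termination, the coordinates $(Wx_j)_i$ are within a factor two of those at $W_\mu$. Lemma S8 gives $\|W_\mu-W^*\|\le N^{-2}$. So the $K$ observations on facet $i$ of $W^*$ have $(Wx_j)_i\le2N^{-2}$. By Lemma S6, all others have $(Wx_j)_i\ge N^{-1.05}/8$. Rounding selects exactly the contact points, and these determine the facet hyperplanes.

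*Cost.* The form $H$ has $n$ diagonal blocks of size $n\times n$, accumulated in one pass with $O(Nn^3)$ operations. The remaining linear algebra has dimension at most $n^2$. It needs $O(n^6)$ operations and $O(n^4)$ words. ∎

### S1.8 Proof of Proposition 3.4

With the stated probability, the event of Theorem 3.1 holds for both the subsample and the full sample. The subsample run costs $O_*(N^{0.7})=O(N)$ operations. Its output is within $\rho=O_*(N^{-0.099})$ of $I$.

Near $e_i$, parameterize the variable of (6) by $w=(e_i+z)/((e_i+z)^\top v_i)$, where $z_i=0$. The constraints become $z\in\mathcal Z_i$. On the ball $\|z\|\le N^{-0.9}$, the gradient of the objective is

$$
\mathbf 1/K+O_*(\rho+N^{-0.9}).
$$

By (S14), a feasible point of this ball whose objective is at most that of $z=0$ has norm $O_*(\ell)$. So the minimum over the feasible part of the ball is attained strictly inside the ball. It is a local minimum of the linear program, and hence a global one. The optimal set is connected, so every solution has $\|z\|\lesssim\ell$.

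In the second round we therefore have $\rho\lesssim\ell$. The gradient error is now $O_*(N^{-0.9})$, which is negligible compared with $\kappa$. By (S15), the solution is $z_i^*$. Lemma S7(c) completes the proof. ∎

### S1.9 Proof of Theorem 3.5

Let $B$ be the line–point incidence matrix of the projective plane over $\mathbb F_q$. Then $k=q+1$ and $BB^\top=qI+J$, so Lemma S4 applies. Fix a smooth $\varphi$ that equals $-\log$ on $[1/2,3/2]$ and has bounded derivatives of orders one to five. In this proof, $o(1)$ denotes a quantity bounded by $C/\sqrt\mu$. It is as small as we wish when $C_1$ is large.

*The critical point.* Suppose $a\sqrt{\mu q}\in[1/2,2]$. Under each law $\operatorname{Beta}(k+s,k'+t)$ with $0\le s,t\le2$, we have $\mathbb E(nS-k)^2\le Cq$. The means of $\varphi''$, $\varphi'''$ and $\varphi''''$ at $1+a(nS-k)$ are therefore $1$, $-2$ and $6$, up to $o(1)$.

In particular $\gamma=1+o(1)$. By the intermediate value theorem, the critical equation has a solution $a=(1+o(1))/\sqrt{\mu q}$. By (S12),

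$$
\beta-\gamma=(2+o(1))a,\qquad\gamma-\alpha=(2+o(1))a,\qquad\alpha+\beta-2\gamma=(6+o(1))a^2 .
$$

It follows that

$$
\alpha\beta-\gamma^2=\gamma(\alpha+\beta-2\gamma)-(\beta-\gamma)(\gamma-\alpha)=(2+o(1))a^2.\tag{S20}
$$

Thus the last sum in (S13) is nonnegative.

*The trace term.* Let $U=B/\sqrt q-hJ$, where $h=(k/\sqrt q-1)/n\in(0,1/q]$. This matrix is orthogonal. The map $\mathcal TD=UD^\top U$ is a self-adjoint involution of $\mathbb R^{n\times n}$. On directions, the trace term of (S13) equals $\gamma\langle D,\mathcal TD\rangle$.

We claim that

$$
\langle X,\mathcal TX\rangle\ge-\|X\|^2/q\quad\text{whenever $X$ vanishes off the support of }B.\tag{S21}
$$

Put $r=X\mathbf 1$, $c=X^\top\mathbf 1$ and $\Sigma=\mathbf 1^\top X\mathbf 1$. Two distinct lines share only one point, so

$$
\operatorname{tr}[(B^\top X)^2]=\|r\|^2+\|c\|^2-\|X\|^2 .
$$

Also $r^\top Bc=k\Sigma^2/n+\sqrt q\,(\Pi r)^\top U\Pi c$. Therefore

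$$
\begin{aligned}
\langle X,\mathcal TX\rangle+\frac{\|X\|^2}q
&=\frac{\|r\|^2+\|c\|^2}q-\frac{2h}{\sqrt q}\,r^\top Bc+h^2\Sigma^2\\
&\ge\Big(\frac1q-h\Big)\big(\|\Pi r\|^2+\|\Pi c\|^2\big)+\Big(\frac2{qn}-\frac{2hk}{n\sqrt q}+h^2\Big)\Sigma^2 .
\end{aligned}
$$

The last coefficient is at least $(2n-k^2)/(qn^2)\ge0$. This proves (S21).

*Positive curvature.* By Jordan's lemma, two orthogonal projections split a finite-dimensional space into mutually orthogonal common invariant subspaces of dimension one or two. Apply it to $(I+\mathcal T)/2$ and the projection $D\mapsto D_1$. We examine the form

$$
\alpha\|D_1\|^2+\beta\|D_0\|^2+\gamma\langle D,\mathcal TD\rangle
$$

on each subspace.

On a one-dimensional subspace, its coefficient is $\alpha+\gamma$ or $\beta\pm\gamma$, since (S21) excludes $\alpha-\gamma$. Each of these is at least $a$.

On an irreducible two-dimensional subspace, its matrix is

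$$
\begin{pmatrix}\alpha+\gamma\cos\vartheta&\gamma\sin\vartheta\\ \gamma\sin\vartheta&\beta-\gamma\cos\vartheta\end{pmatrix},\qquad\cos\vartheta\ge-1/q .
$$

The trace lies in $(0,3)$. By (S20) and $\mu\le q/5$, the determinant is at least

$$
\alpha\beta-\gamma^2-\frac{\gamma(\beta-\alpha)}q=a^2\Big(2-4\sqrt{\mu/q}+o(1)\Big)\ge\frac{a^2}{10}.
$$

Consequently $\nabla^2\overline F(W^a)[D,D]\ge\|D\|^2/(40q)$.

*Passing to the sample.* Let $\widetilde F$ be $\overline F$ with $\mathbb E$ replaced by $\widehat{\mathbb E}$. Its first three derivatives are $O_*(1)$ within $n^{-2}$ of $W^a$. By Hoeffding's inequality, its gradient and Hessian at $W^a$ are within $N^{-1/3}$ of their means, except with probability $N^{-3}$. As in Lemma S5, $\widetilde F$ then has a nondegenerate local minimizer within $N^{-1/4}$ of $W^a$.

Write $S=(Bx)_i$ as a ratio of sums of $k$ and $n$ standard exponentials. Bernstein's inequality gives

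$$
\mathbb P\big(|a(nS-k)|>1/4\big)\le4e^{-\mu/C}\le N^{-5}.
$$

So, except with a further probability $N^{-3}$, all the numbers $n(W^ax_j)_i$ lie in $[3/4,5/4]$. On that event, $\widetilde F$ and $F_\mu$ differ by a constant near the minimizer just found.

*Counting.* The same argument applies to every column permutation of $B$. The collineation group $\mathrm{P\Gamma L}_3(q)$ has order at most $q^9$, so these permutations give at least $n!/q^9$ different sets of rows. The corresponding minimizers are distinct as unlabeled simplices, because $a\gg N^{-1/4}$. Each construction fails with probability at most $2N^{-3}$. By Markov's inequality, at least half of them succeed with probability at least $1-1/N$.

Finally, the correlation of $(W^ax)_i$ with $x_l$ is $\sqrt q/(q+1)$ if $B_{il}=1$, and $-q^{-3/2}$ otherwise. A perturbation of $W^a$ of size $N^{-1/4}$ keeps both below $q^{-1/2}$ in absolute value. ∎
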